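# Stationarity of Adaptively Iterative Reweighted Methods without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptively iterative reweighted (AIR) algorithm of Wang, Zhang, Shi and Hu for non-Lipschitz $\ell_p$-type regularization over a closed convex set. Their main theorem asserts that all cluster points are Fréchet stationary when the relaxation parameters vanish. We show that this can fail, and we prove a stronger conclusion without any constraint qualification. The result holds for all but finitely many exponents $p$ when the data are semialgebraic. It also holds for every irrational $p$ and almost all regularization weights when the data are subanalytic. In both cases an explicit relaxation rule makes the iterates converge linearly to a proximally stationary point. For every rational $p$ there is a three-dimensional problem on which stationarity fails for an open set of weights, however slowly a common relaxation parameter decreases.

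## 1 Introduction

Penalties of $\ell_p$ type with $0<p<1$ are widely used to obtain sparse solutions in signal recovery, statistics and network design. They are often minimized by iterative reweighting, which replaces the penalty by a weighted convex term and keeps the weights finite by a relaxation parameter [6,7]. Wang, Zhang, Shi and Hu [23] formulated this method for grouped variables and an arbitrary closed convex constraint. Their main result [23, Theorem 4] states that, as the relaxation vanishes, each cluster point is Fréchet stationary for the unrelaxed problem.

The unconstrained case is well developed. Lu [18] proved stationarity of cluster points. Wang, Zeng and Wang [22] obtained convergence of the whole sequence from the Kurdyka–Łojasiewicz (KL) property, with a linear rate if the KL exponent is at most $1/2$. They use a proximal term and the fact that the support is identified in finitely many steps. A general convex constraint raises two further difficulties.

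First, the constraint can cancel the infinite slope of the penalty. Existing stationarity results exclude this by assuming polyhedral constraints [17] or a qualification condition [9,10,14]. Other works use weaker notions, such as generalized stationarity [4] or sequential optimality conditions [21]. The proof in [23] takes for granted that a limiting convex subproblem has Lagrange multipliers. These need not exist, and the theorem is false as stated (§5).

Second, small components need not become zero in finite time, so the weights can blow up while still affecting the iteration. Chen, Fan and So [8] treat a related difficulty for Bregman proximal methods, including fractional power kernels, by a scaled KL inequality. In their framework, stationarity of the limit is a separate condition, verified under regularity assumptions. The KL property alone cannot give stationarity here, since our counterexamples are semialgebraic.

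In this paper we show that the relaxation itself can replace a constraint qualification. The contributions are as follows.

- We prove that the limit of AIR is proximally stationary, which is stronger than Fréchet stationary, even where no multiplier exists (Theorem 2). This holds for all but finitely many $p$ for semialgebraic data. It also holds for every irrational $p$ and almost every weight vector for subanalytic data. To our knowledge, this is the first such guarantee for a reweighted method with a non-Lipschitz penalty and a general convex constraint.
- In the same cases we prove convergence, with a rate, for every vanishing relaxation sequence. An explicit rule gives a linear rate together with stationarity. No proximal term, smoothness of the loss, second-order condition or KL exponent is assumed.
- We show that the restrictions are needed. The almost-everywhere statement holds for all subanalytic data **if and only if $p$ is irrational**. Also, for every $p$, reducing the relaxation too quickly can destroy stationarity.

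The main new step is an error bound at points with zero components. Its proof shows that a persistent balance between the constraint and the penalty would force a subanalytic function to behave like $\sigma^2\log(1/\sigma)$, which is impossible.

### 1.1 Organization

The rest of this section collects the tools we cite. The problem is stated in §2 and the algorithm in §3. The convergence analysis is in §4, the counterexamples are in §5, and §6 concludes.

### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t_N$ for the subvector indexed by $N$. Products, quotients, powers and logarithms of vectors are componentwise. The letter $C$ denotes a positive constant that may change between lines. A point $x^*$ is *Fréchet stationary* for $J$, written $0\in\partial_FJ(x^*)$, if $J(x)\ge J(x^*)-o(\|x-x^*\|)$.

We call a set or map *tame* if it is globally subanalytic. Semialgebraic sets, bounded subanalytic sets, and restrictions of analytic functions to compact boxes are tame. For (i), (ii) and (v) below, see [11,12]. Part (iii) is the preparation theorem [13,16], and (iv) is Puiseux's theorem with a parameter [16,19].

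**Proposition 1.**

(i) First-order formulas built from tame sets define tame sets. A tame family of nonempty sets has a tame selection. The domain of a tame map has a finite decomposition into analytic cells on which the map is analytic. In particular, an infinite tame subset of $\mathbb R$ contains an interval. The same statements hold for semialgebraic sets, and for sets definable in the structure $\mathbb R_{\rm an,exp}$, in which $(t,p)\mapsto t^p$ is definable.

(ii) As $\sigma\downarrow0$, a tame function of $\sigma$ is either eventually zero or asymptotic to $c\sigma^a$, with $c\ne0$ and $a\in\mathbb Q$.

(iii) The domain of a tame function $h(\sigma,\rho)$ has a finite tame partition such that, on each piece,
$$h=\varphi(\sigma)\,|\rho-\psi(\sigma)|^{a}\,U(\sigma,\rho),$$
where $\varphi,\psi$ are tame, $a\in\mathbb Q$ and $1/2\le U\le2$.

(iv) Let $h$ be tame on $I\times(0,1)$, with $I$ an open interval. For $u_0$ in a dense open subset of $I$, near $(u_0,0)$ either $h=0$ or $h(u,\sigma)=\sigma^aU(u,\sigma^{1/l})$. Here $a\in\mathbb Q$, $l$ is a positive integer, and $U$ is analytic and nonzero at $(u_0,0)$.

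(v) If $g,h$ are continuous tame functions on a compact set and $h^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|h|^\vartheta$ for some $\vartheta>0$.

We also use the following case of Ax's theorem [1, Theorem 3]; see also [15, Theorem 5.1]. We write $\operatorname{td}$ for transcendence degree over $\mathbb R$.

**Theorem 1 (Ax).** Let $y_1,\dots,y_l$ be real analytic functions on an interval. Suppose their $\mathbb Q$-span modulo constants has dimension $d\ge1$. Then $\operatorname{td}\mathbb R(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})\ge d+1$.

For $\alpha>0$, an *$\alpha$-horn* is a set
$$\{(\sigma,\rho):0<\sigma<\eta,\ \ \sigma^{\alpha+\eta}<\rho<\sigma^{\alpha-\eta}\},\qquad 0<\eta<\min\{1,\alpha\}.$$

**Lemma 1.** Let $\alpha>0$ be irrational.

(i) A tame subset of $\mathbb R^2$ that contains points $(\sigma_j,\sigma_j^\alpha)$ with $\sigma_j\downarrow0$ contains an $\alpha$-horn.

(ii) If $h\ge0$ is tame on $(0,1)^2$, there are an $\alpha$-horn and a constant $K$ such that $h(\sigma,\rho')\le Kh(\sigma,\rho)$ whenever both points lie in the horn and $\rho'/\rho\in[1/2,2]$.

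*Proof.* (i) For small $\sigma>0$, cell decomposition describes the set as a union of graphs of finitely many tame functions of $\sigma$ and bands between them. By Proposition 1(ii), these graphs miss a sufficiently thin horn. That horn lies in one band, and this band belongs to the set.

(ii) By (i), one piece in Proposition 1(iii) contains a horn. On a thinner horn, either $|\psi(\sigma)|\le\rho/2$ throughout or $|\psi(\sigma)|\ge2\rho$ throughout. In either case the formula for $h$ gives the claim. ∎

## 2 Problem Statement and Its Instances

### 2.1 Problem statement

Split $x\in\mathbb R^n$ into groups $x_i\in\mathbb R^{n_i}$, $i=1,\dots,m$. Given $p\in(0,1)$ and $\lambda\in\mathbb R^m_{++}$, consider
$$\min_x\ J_0(x):=f(x)+\sum_{i=1}^m r_i(c_i(x_i))+\delta(x|X),\qquad r_i(t)=\frac{\lambda_i}{p}\,t^p, \tag{1}$$
where $\delta(\cdot|X)$ is zero on $X$ and $+\infty$ elsewhere. We write $c(x)=(c_i(x_i))_{i=1}^m$ and call $(X,f,c)$ the *data*. The following assumption is in force throughout.

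**Assumption 1.**

(i) $X$ is nonempty, closed and convex.

(ii) $f:\mathbb R^n\to\mathbb R$ is convex and bounded below on $X$.

(iii) Each $c_i:\mathbb R^{n_i}\to\mathbb R$ is convex, vanishes at $0$, and is positive elsewhere. Hence it is coercive.

(iv) $X$ and the graphs of $f$ and $c_i$ are subanalytic.

By (iv), the restrictions of the data to any ball are tame. We call $c_i$ *strictly quasiconvex* if $c_i((z+z')/2)<\max\{c_i(z),c_i(z')\}$ whenever $z\ne z'$. This property is used only to pass from convergence of $c(x^k)$ to convergence of $x^k$.

### 2.2 Instances

The choices $c_i=|x_i|$, $c_i=\|x_i\|$ and $c_i=\|x_i\|^2$ give the reweighted $\ell_1$, group, and reweighted least squares algorithms. All three are strictly quasiconvex.

Semialgebraic data include $f=0$, least squares and hinge losses, with linear, second-order cone or semidefinite constraints. This covers both experiments of [23]. The logistic loss is analytic, so it also satisfies Assumption 1.

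We treat only the power penalty. It is the one non-Lipschitz family listed in [23]. For the others the reweighted $\ell_1$ weights stay bounded, which is the setting of [23, Theorem 3].

### 2.3 Problem analysis

Given $t^*\in\mathbb R^m_+$, we always write
$$N=\{i:t_i^*>0\},\qquad A=\{i:t_i^*=0\},\qquad w_N^*=\lambda_N(t_N^*)^{p-1}.$$
For a point $x^*$, these symbols refer to $t^*=c(x^*)$. The *limit subproblem* of [23] is
$$\min\{f(x)+\langle w_N^*,c_N(x)\rangle:\ x\in X,\ x_i=0\ \text{for } i\in A\}. \tag{2}$$
Solving (2) says nothing directly about feasible points that activate a group in $A$. The usual way to control those points is a multiplier for the constraints $x_i=0$.

Such a multiplier may fail to exist even at a local minimizer. Take $f=0$, $c_i=|x_i|$ and $X=\{x\in\mathbb R^2_+:x_2\ge1-x_1^\gamma\}$, with $\gamma\in(p,1)$ rational. Since $x_1^\gamma=o(x_1^p)$, the point $(0,1)$ is a local minimizer. Its normal cone is $\mathbb R_-\times\{0\}$, and the subdifferential of the penalty is $\mathbb R\times\{\lambda_2\}$. Their sum does not contain $0$. We therefore state stationarity for the whole function $J_0$.

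## 3 Adaptively Iterative Reweighted Algorithm

### 3.1 Relaxation and linearization

For $\epsilon\in\mathbb R^m_{++}$, let
$$J(x;\epsilon)=f(x)+\sum_ir_i(c_i(x_i)+\epsilon_i)+\delta(x|X).$$
For $t\in\mathbb R^m_+$ and $s\in\mathbb R^m_{++}$, the error of linearizing the penalty at $s$ is
$$D(t,s)=\sum_iD_i(t_i,s_i),\qquad D_i(t_i,s_i)=r_i(s_i)+r_i'(s_i)(t_i-s_i)-r_i(t_i).$$
There is $\kappa>0$ such that
$$D_i(t_i,s_i)\ge\kappa\,(t_i^{p/2}-s_i^{p/2})^2. \tag{3}$$
Indeed, the quotient of $D_i$ by the square depends only on $t_i/s_i$. It extends to a positive continuous function on $[0,\infty)$ and tends to infinity at infinity.

### 3.2 The algorithm

**Algorithm 1 (AIR [23]).** Choose $x^0\in X$ and $\epsilon^0\in\mathbb R^m_{++}$. For $k=0,1,\dots$:

1. Set $t^k=c(x^k)$, $s^k=t^k+\epsilon^k$ and $w^k=\lambda(s^k)^{p-1}$.
2. Choose any $x^{k+1}\in\arg\min_{x\in X}\{f(x)+\langle w^k,c(x)\rangle\}$.
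3. Choose $0<\epsilon^{k+1}\le\epsilon^k$.

The subproblems have solutions by coercivity. We write
$$e_k=\|\epsilon^k\|_\infty^p,\qquad \Delta_k=J(x^k;\epsilon^k)-J(x^{k+1};\epsilon^k).$$
The relaxation sequence is *balanced* if $\inf_k\min_i\epsilon_i^k/\|\epsilon^k\|_\infty>0$. One balanced choice is
$$\epsilon^{k+1}=\begin{cases}\epsilon^k/2&\text{if }\Delta_k\le e_k,\\ \epsilon^k&\text{otherwise.}\end{cases} \tag{4}$$
Reducing the relaxation only when progress is small is an established idea [5,7]. Our analysis relies on the particular threshold $e_k$.

### 3.3 The solution set of the subproblems

Let
$$\Lambda=\Big\{(c(x),w,f(x)):\ w\in\mathbb R^m_{++},\ x\in\arg\min_X\,\big(f+\langle w,c\rangle\big)\Big\}.$$
Any two points $(t,w,v)$ and $(t',w',v')$ of $\Lambda$ satisfy
$$v+\langle w,t\rangle\le v'+\langle w,t'\rangle. \tag{5}$$
For each $R$, the part of $\Lambda$ with $\|t\|\le R$ is tame. This is because $c$ is coercive and local minimizers of a convex problem are global. If the data are semialgebraic, so is $\Lambda$.

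We call $(s,t)$ a *step* if $s\in\mathbb R^m_{++}$ and $(t,\lambda s^{p-1},v)\in\Lambda$ for some $v$. Thus every $(s^k,t^{k+1})$ is a step.

## 4 Convergence Analysis

We first give a sufficient condition for stationarity. We then prove an error bound and determine when it holds. Finally we apply both to Algorithm 1.

### 4.1 First-order optimality condition

The first lemma is the part of the argument of [23] that needs no qualification.

**Lemma 2.** Suppose that steps $(s^j,t^j)$ converge to $(t^*,t^*)$, and let $x^j$ be corresponding subproblem solutions. Then $\{x^j\}$ is bounded, and each of its cluster points $x^*$ satisfies $c(x^*)=t^*$ and solves (2).

*Proof.* Boundedness follows from coercivity of $c$, and $c(x^*)=t^*$ from continuity. Put $w^j=\lambda(s^j)^{p-1}$. For any $x$ feasible in (2),
$$f(x^j)+\langle w_N^j,t_N^j\rangle\le f(x^j)+\langle w^j,t^j\rangle\le f(x)+\langle w_N^j,c_N(x)\rangle.$$
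Pass to the limit. ∎

For $x^*\in X$, put $\Phi_A(x)=\sum_{i\in A}r_i(c_i(x_i))$. The condition we aim to prove is that, for some $L$ and all $x$ near $x^*$,
$$J_0(x)\ge J_0(x^*)+\tfrac12\Phi_A(x)-L\|x-x^*\|^2. \tag{S}$$
It implies that $0$ is a proximal subgradient of $J_0$ at $x^*$, and in particular that $0\in\partial_FJ_0(x^*)$.

The algorithm will directly supply a different condition: there are a constant $C$, a ball $B$ around $x^*$, and arbitrarily small $\sigma>0$ such that
$$J_0(x)-\Phi_A(x)\ge J_0(x^*)-C\big(\|x-x^*\|^2+\sigma^2+\sigma^{2-2/p}\|c_A(x)\|\big)\quad\forall x\in X\cap B. \tag{W}$$

**Lemma 3.** If $p$ is irrational, then (W) implies (S).

*Proof.* Shrink $B$ so that $c_i(x_i)\ge t_i^*/2$ on $B$ for $i\in N$. Since $r_i$ is analytic on $(0,\infty)$, the function $J_0-\Phi_A$ is tame on $X\cap B$. Hence the set of $(\sigma,\rho)\in\mathbb R^2_{++}$ for which
$$J_0(x)-\Phi_A(x)\ge J_0(x^*)-C\big(\|x-x^*\|^2+\sigma^2+\sigma^2\|c_A(x)\|/\rho\big)\quad\forall x\in X\cap B$$
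is tame. By (W) and Lemma 1(i), it contains a $(2/p)$-horn. So for some $\gamma>p$ it contains $(\rho^{\gamma/2},\rho)$ for all small $\rho>0$.

If $x\in X$ is near $x^*$ and $c_A(x)\ne0$, take $\rho=\|c_A(x)\|$. This gives
$$J_0(x)\ge J_0(x^*)+\Phi_A(x)-2C\|c_A(x)\|^\gamma-C\|x-x^*\|^2.$$
Since $\gamma>p$, we have $2C\|c_A(x)\|^\gamma\le\frac12\Phi_A(x)$ near $x^*$. If $c_A(x)=0$, let $\sigma\to0$ in (W). ∎

### 4.2 An error bound

For $t^*\in\mathbb R^m_+$, define
$$Q(s)=\|s_N-t_N^*\|^2+\sum_{i\in A}s_i^p.$$
We say that the *error bound holds at $t^*$* if there is $C$ such that
$$Q(s)\le C\,D(t,s)\quad\text{for every step }(s,t)\text{ with }s\text{ sufficiently near }t^*. \tag{6}$$

To describe how (6) can fail, fix an index set $N$ with complement $A$, and let $\bar t,\bar w\in\mathbb R^N_{++}$. We call $(\xi,\zeta)$ a *tangent at $(\bar t,\bar w)$* if there are $\sigma_j\downarrow0$ and $(t^j,w^j,v^j)\in\Lambda$ with
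$$\frac{t_N^j-\bar t}{\sigma_j}\to\xi,\qquad\frac{w_N^j-\bar w}{\sigma_j}\to\zeta,\qquad t_A^j\to0,\qquad\frac{\langle w_A^j,t_A^j\rangle}{\sigma_j^2}\to0. \tag{7}$$
Put $M=\operatorname{diag}(\bar w/\bar t)$. For $q\in\mathbb R$, we call $(\bar t,\bar w)$ *$q$-degenerate* if it has a tangent $(\xi,qM\xi)$ with $\xi\ne0$. These conditions are tame when $\bar t$ is restricted to a ball. They are semialgebraic if the data are.

The next lemma is the key step. It shows that, for irrational $p$, the zero components cannot be the cause of a failure of (6).

**Lemma 4.** Let $p$ be irrational, and suppose that the error bound fails at $t^*$. Then $t^*=c(x^*)$ for a solution $x^*$ of (2), the set $N$ is nonempty, and $(t_N^*,w_N^*)$ is $(p-1)$-degenerate.

*Proof.* **Step 1: rescaling.** There are steps $(s^j,t^j)$ with $s^j\to t^*$ and $D(t^j,s^j)<Q(s^j)/j$. By (3), $t^j\to t^*$, so Lemma 2 gives the first assertion. Put
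$$w^j=\lambda(s^j)^{p-1},\qquad\sigma_j=Q(s^j)^{1/2},\qquad\alpha=2/p,\qquad\rho_j=\sigma_j^\alpha.$$
Along a subsequence, $(s_N^j-t_N^*)/\sigma_j\to\xi$ and $s_A^j/\rho_j\to a$, where
$$\|\xi\|^2+\sum_{i\in A}a_i^p=1. \tag{8}$$

Since $D(t^j,s^j)=o(\sigma_j^2)$, inequality (3) shows that these two limits are unchanged when $s^j$ is replaced by $t^j$. Also,
$$w_i^jt_i^j=D_i(t_i^j,s_i^j)+r_i(t_i^j)-r_i(s_i^j)+\lambda_i(s_i^j)^p.$$
Set $\zeta=(p-1)(w_N^*/t_N^*)\xi$ and $b=\lambda_Aa^p$. We obtain
$$\frac{t_N^j-t_N^*}{\sigma_j}\to\xi,\qquad\frac{w_N^j-w_N^*}{\sigma_j}\to\zeta,\qquad\frac{t_A^j}{\rho_j}\to a,\qquad\frac{w_A^jt_A^j}{\sigma_j^2}\to b. \tag{9}$$
If $a=0$, then (8) and (9) prove the lemma. Suppose therefore that $\bar b:=\sum_{i\in A}b_i>0$. We derive a contradiction.

**Step 2: separating the two scales.** Treat $(\sigma,\rho)\in(0,1)^2$ as independent variables, and define
$$\operatorname{err}=\Big\|\frac{t_N-t_N^*}{\sigma}-\xi\Big\|+\Big\|\frac{w_N-w_N^*}{\sigma}-\zeta\Big\|+\Big\|\frac{t_A}{\rho}-a\Big\|+\Big\|\frac{w_At_A}{\sigma^2}-b\Big\|.$$
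Among the points of $\Lambda$ with $\|t\|\le\|t^*\|+1$, choose a tame selection $(t,w,v)(\sigma,\rho)$ that minimizes $\operatorname{err}$ to within $\sigma$. By (9), its error tends to zero along $(\sigma_j,\sigma_j^\alpha)$.

By Lemma 1(i), for each $\theta>0$ there is an $\alpha$-horn on which $\operatorname{err}<\theta$. Shrinking it, we may also apply Lemma 1(ii) to every $t_i$, with a constant $K$ independent of $\theta$.

**Step 3: a logarithm appears.** Define the tame function $F(\sigma,\rho)=v+\langle w_N^*,t_N\rangle$. Consider two points $(\sigma,\rho)$ and $(\sigma,z\rho)$ of the horn, with $z\in[1/2,2]$. Mark the values at the second point by primes. By (5),
$$F'-F\ge\langle w_N-w_N^*,t_N-t_N'\rangle+\sum_{i\in A}w_i(t_i-t_i').$$
We estimate the terms for small $\theta$, with constants independent of $\theta$.

- The inner product is $O(\theta\sigma^2)$, since $\|t_N-t_N'\|\le2\theta\sigma$.
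- If $a_i=0$, then $w_it_i\le\theta\sigma^2$ and $w_it_i'\le K\theta\sigma^2$.
- If $a_i>0$, then $w_it_i=(b_i+O(\theta))\sigma^2$ and $t_i'/t_i=z+O(\theta)$.

Applying the result in both orders gives
$$\bar b(1-z)-C\theta\le\frac{F(\sigma,z\rho)-F(\sigma,\rho)}{\sigma^2}\le\bar b(z^{-1}-1)+C\theta.$$
Fix $\theta$ so small that the middle quantity lies in $[\bar b/8,2\bar b]$ whenever $z\in[1/2,3/4]$.

Choose rationals $\alpha_1<\alpha<\alpha_2$ so close to $\alpha$ that $(\sigma,\sigma^{\alpha_1})$ and $(\sigma,\sigma^{\alpha_2})$ lie in the horn for small $\sigma$. Pass from $\rho=\sigma^{\alpha_1}$ to $\rho=\sigma^{\alpha_2}$ by $\lceil(\alpha_2-\alpha_1)\log_2(1/\sigma)\rceil$ multiplications by a common factor. For small $\sigma$, this factor lies in $[1/2,3/4]$. Summing the increments yields
$$C^{-1}\sigma^2\log(1/\sigma)\le F(\sigma,\sigma^{\alpha_2})-F(\sigma,\sigma^{\alpha_1})\le C\sigma^2\log(1/\sigma).$$
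The middle expression is a tame function of $\sigma$. This contradicts Proposition 1(ii). ∎

Degenerate points are restricted by the following identities.

**Lemma 5.** Let $u\mapsto(\bar t,\bar w,\xi,\zeta)(u)$ be analytic on an open interval, with $(\xi,\zeta)$ a tangent at $(\bar t,\bar w)$ for every $u$. Then
$$\langle\zeta,\partial_u\bar t\rangle=\langle\xi,\partial_u\bar w\rangle. \tag{10}$$
If $\bar t$ and $\bar w$ are constant, then also
$$\langle\zeta,\partial_u\xi\rangle=\langle\xi,\partial_u\zeta\rangle. \tag{11}$$

*Proof.* Restrict $u$ to a relatively compact subinterval, so that the map is bounded and tame. Fix $R>\sup_u\|\bar t(u)\|$. For each $(u,\sigma)$, consider the sum of the four errors in (7), and take its infimum over the points of $\Lambda$ with $\|t\|\le R$. For fixed $u$, this tame function has lower limit zero as $\sigma\downarrow0$. By Proposition 1(ii), it tends to zero. Hence there is a tame selection $(t,w,v)(u,\sigma)\in\Lambda$ that realizes (7) as $\sigma\downarrow0$ for every $u$.

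By continuity, it suffices to prove the identities at points $u$ where Proposition 1(iv) applies to all coordinates of this selection. Near such a point,
$$t_N=\bar t+\sigma\xi+o(\sigma),\qquad w_N=\bar w+\sigma\zeta+o(\sigma).$$
These are convergent expansions in $(u,\sigma^{1/l})$, so the remainders stay $o(\sigma)$ under $\partial_u$ and $\sigma\partial_\sigma$. For $i\in A$, these two operators send $t_i$ to $O(t_i)$ and $w_i$ to $O(w_i)$.

By (5), the function $(u',\sigma')\mapsto v(u',\sigma')+\langle w(u,\sigma),t(u',\sigma')\rangle$ is minimized at $(u,\sigma)$. Thus $dv=-\langle w,dt\rangle$. Equality of the mixed derivatives of $v$ gives
$$\langle\sigma\partial_\sigma w,\partial_ut\rangle=\langle\partial_uw,\sigma\partial_\sigma t\rangle.$$
The indices in $A$ contribute $O(\langle w_A,t_A\rangle)=o(\sigma^2)$. The terms of order $\sigma$ give (10). If $\bar t$ and $\bar w$ are constant, the terms of order $\sigma^2$ give (11). ∎

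### 4.3 Regular parameters

**Definition 1.** For given data, the pair $(p,\lambda)$ is *regular* if the error bound holds at every $t^*\in\mathbb R^m_+$ and (W) implies (S) at every $x^*\in X$.

The first result uses Sard's theorem, as is customary for generic optimality conditions [20].

**Proposition 2.** If $p$ is irrational, then $(p,\lambda)$ is regular for almost every $\lambda\in\mathbb R^m_{++}$.

*Proof.* Fix $N\ne\emptyset$ and an integer $R$. The $(p-1)$-degenerate pairs with $\|\bar t\|\le R$ form a tame set. Split it into finitely many analytic cells, each carrying an analytic choice of the vector $\xi\ne0$. On a cell, consider
$$\pi(\bar t,\bar w)=\bar w\,\bar t^{\,1-p},\qquad d\pi=\bar t^{\,1-p}\big(d\bar w-(p-1)M\,d\bar t\big).$$
Apply (10) to analytic arcs in the cell. It shows that the range of $d\pi$ is orthogonal to the nonzero vector $\bar t^{\,p-1}\xi$. Every point of the cell is therefore critical for $\pi$. By Sard's theorem, the image of the cell is null in $\mathbb R^N$.

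If $(p,\lambda)$ is not regular, then by Lemma 3 the error bound fails at some $t^*$. By Lemma 4, $\lambda_N=\pi(t_N^*,w_N^*)$ lies in one of these countably many null sets. ∎

In the next proof, the lower bound on the transcendence degree follows the method of Bays, Kirby and Wilkie [3] for generic powers.

**Proposition 3.** If the data are semialgebraic, then for every $\lambda\in\mathbb R^m_{++}$ the pair $(p,\lambda)$ is regular for all but finitely many $p\in(0,1)$.

*Proof.* **Step 1: a map with finite fibers.** For $N\neq\emptyset$, let $\Lambda_N$ consist of the pairs $(\bar t,\bar w)\in\mathbb R^N_{++}\times\mathbb R^N_{++}$ such that $\bar t=c_N(x)$ for a solution $x$ of (2) with weights $\bar w$. Define the semialgebraic set
$$\Sigma_N=\{(\bar t,\bar w,q):(\bar t,\bar w)\in\Lambda_N\text{ is }q\text{-degenerate}\}.$$
We claim that $(\bar t,\bar w,q)\mapsto\bar w/\bar t$ has finite fibers on $\Sigma_N$.

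Adding two optimality inequalities gives $\langle\bar w-\bar w',\bar t-\bar t'\rangle\le0$ for any two points of $\Lambda_N$. If both have the same ratio $\mu>0$, this reads $\sum_i\mu_i(\bar t_i-\bar t_i')^2\le0$. So the ratio determines the pair.

Next, suppose a fixed pair were $q$-degenerate for infinitely many $q$. Then we could choose $\xi(q)\ne0$ analytically on an interval. Identity (11) with $\zeta=qM\xi$ would give $\langle\xi,M\xi\rangle=0$, which is impossible. This proves the claim.

**Step 2: an analytic curve.** The set of nonregular $p$ is definable in $\mathbb R_{\rm an,exp}$. Suppose it is infinite. Then it contains an interval, and hence infinitely many irrationals. By Lemmas 3 and 4, for some $N$ there are infinitely many $q$ for which
$$(\bar t,\bar w,q)\in\Sigma_N,\qquad\bar w=\lambda_N\bar t^{\,q}$$
has a solution. By Proposition 1(i), there is a solution depending analytically on $q$ in an interval. Put $y(q)=\log\bar t(q)$.

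Consider the lattice of $(\nu_1,\nu_2)\in\mathbb Z^N\times\mathbb Z^N$ for which $\langle\nu_1+q\nu_2,y(q)\rangle$ is constant. Let the rows of $[V_1\ V_2]$ be a basis of it, possibly empty. Set
$$d=2|N|-\operatorname{rank}[V_1\ V_2],\qquad g=|N|-\operatorname{rank}_{\mathbb R(q)}(V_1+qV_2).$$

**Step 3: a lower bound.** The components of $(y,qy)$ span a space of dimension $d$ over $\mathbb Q$ modulo constants. Theorem 1 gives $\operatorname{td}\mathbb R(q,y,\bar t,\bar w)\ge d+1$. This also holds if $d=0$, because $q$ is nonconstant. Since $(V_1+qV_2)y$ is constant, adjoining $y$ to a field containing $\mathbb R(q)$ raises the transcendence degree by at most $g$. Thus
$$\operatorname{td}\mathbb R(q,\bar t,\bar w)\ge d-g+1. \tag{12}$$

**Step 4: an upper bound.** The vector $V_1\log\bar t+V_2\log\bar w$ is constant along the curve. Let $T$ be the set of all positive pairs giving this same value. It is semialgebraic, since $V_1$ and $V_2$ have integer entries.

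In logarithmic coordinates, $T$ is an affine space of dimension $d$, and the ratio map is linear. On the direction space of $T$, the kernel of this map has dimension $|N|-\operatorname{rank}(V_1+V_2)\ge g$. So the image of $T$ has dimension at most $d-g$.

By Step 1, the semialgebraic set $\Sigma_N\cap(T\times\mathbb R)$ has dimension at most $d-g$. Its Zariski closure has the same dimension [2, §2.8] and contains the curve. Hence $\operatorname{td}\mathbb R(q,\bar t,\bar w)\le d-g$, contradicting (12). ∎

### 4.4 Global convergence of the AIR algorithm

We need a quantitative form of the descent property of [23].

**Lemma 6.** The values $J(x^k;\epsilon^k)$ decrease to a finite limit $J^*$. The iterates lie in a ball determined by the problem and $J(x^0;\epsilon^0)$. With $\tau_k=J(x^k;\epsilon^k)-J^*$,
$$0\le\Delta_k\le\tau_k-\tau_{k+1},\qquad D(t^{k+1},s^k)\le\Delta_k+Ce_k, \tag{13}$$
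$$J^*+\tau_{k+1}\le J_0(x)+D(c(x),s^k)+Ce_k\qquad\forall x\in X, \tag{14}$$
where $C$ depends only on $p$ and $\lambda$.

*Proof.* For $x\in X$, put
$$G_k(x):=J(x;\epsilon^k)+D(c(x)+\epsilon^k,s^k)=J_0(x)+D(c(x),s^k)+\langle w^k,\epsilon^k\rangle.$$
This differs from the subproblem objective by a constant. Hence
$$J(x^{k+1};\epsilon^{k+1})\le J(x^{k+1};\epsilon^k)\le G_k(x^{k+1})\le G_k(x)\qquad\forall x\in X.$$
Since $G_k(x^k)=J(x^k;\epsilon^k)$, we obtain monotonicity and the first part of (13). The limit is finite and the iterates are bounded because $f$ is bounded below on $X$ and the penalty is nonnegative and coercive.

Inequality (14) follows from $w_i^k\epsilon_i^k\le\lambda_i(\epsilon_i^k)^p$. Finally,
$$D(t^{k+1},s^k)\le G_k(x^{k+1})-J_0(x^{k+1})\le\Delta_k+J(x^{k+1};\epsilon^k)-J_0(x^{k+1})\le\Delta_k+\sum_ir_i(\epsilon_i^k),$$
where the last step uses subadditivity of $r_i$. ∎

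We can now prove the main result.

**Theorem 2.** Let Assumption 1 hold and let $(p,\lambda)$ be regular. By Propositions 2 and 3, this covers:

- **(A)** semialgebraic data, every $\lambda$, and all but finitely many $p\in(0,1)$, where the exceptions depend on the data and $\lambda$;
- **(B)** subanalytic data, every irrational $p\in(0,1)$, and almost every $\lambda$.

Fix $x^0\in X$ and $\epsilon^0\in\mathbb R^m_{++}$. There is $\beta\in(0,1)$ such that the following statements hold for Algorithm 1, with $E_k=\sum_{j=0}^k\beta^{k-j}e_j$.

**(i) Convergence.** Whenever $\epsilon^k\to0$, the sequence $c(x^k)$ converges to some $t^*$, and
$$\|c(x^k)-t^*\|^2+|J_0(x^k)-J^*|=O(E_k).$$
If every $c_i$ is strictly quasiconvex, then $x^k$ converges to some $x^*$, and $\|x^k-x^*\|=O(E_k^\vartheta)$ for some $\vartheta>0$.

**(ii) Stationarity.** If $\epsilon^k\to0$ is balanced and $\limsup_k e_k^{1/k}>\beta$, then every cluster point $x^*$ satisfies (S). In particular, $0\in\partial_FJ_0(x^*)$.

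**(iii) Stationarity at a linear rate.** Under rule (4), $E_k$ tends to zero geometrically and every cluster point satisfies (S). For strictly quasiconvex $c_i$, the iterates therefore converge R-linearly to a proximally stationary point of (1).

*Proof.* **(i)** Let $\Gamma$ be the set of points $\hat t$ for which there are steps $(s^j,t^j)\to(\hat t,\hat t)$ with $D(t^j,s^j)\to0$. By (6), each $t^*\in\mathbb R^m_+$ has a neighborhood containing no point of $\Gamma$ other than possibly $t^*$. So $\Gamma$ has finitely many points in any bounded set.

By (13), $\Delta_k\to0$ and $D(t^{k+1},s^k)\to0$. By (3) and boundedness, $t^{k+1}-t^k\to0$. The cluster set of $\{t^k\}$ is therefore connected and contained in $\Gamma$. Hence it is a single point $t^*$, which belongs to a finite set determined by the problem and $J(x^0;\epsilon^0)$.

Let $x^*$ be any cluster point of $\{x^k\}$. Then $c(x^*)=t^*$ and $J_0(x^*)=J^*$. For large $k$, (6) and (13) give
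$$Q(s^k)\le C(\Delta_k+e_k). \tag{15}$$
Also $D(t^*,s)\le CQ(s)$ near $t^*$. This follows from Taylor's theorem for $i\in N$ and from $D_i(0,s_i)\le r_i(s_i)$ for $i\in A$. So (14) with $x=x^*$ yields
$$\tau_{k+1}\le C_1(\Delta_k+e_k)\qquad\text{for large }k. \tag{16}$$
Choose one $C_1$ for the finitely many possible limits, and set $\beta=C_1/(1+C_1)$.

By (13) and (16), $\tau_{k+1}\le\beta(\tau_k+e_k)$ for large $k$. Since $E_k\ge\beta^ke_0$, it follows that
$$\Delta_k\le\tau_k=O(E_k). \tag{17}$$
For large $k$ we have $\|t^k-t^*\|^2\le C(Q(s^k)+e_k)$ and $|J_0(x^k)-J^*|\le\tau_k+Ce_k$. Together with (15) and (17), these give the first rate.

Now suppose the $c_i$ are strictly quasiconvex. By Lemma 2, $x^*$ solves (2). No other $x\in X$ has $c(x)=t^*$ and $f(x)=f(x^*)$, since its midpoint with $x^*$ would have a smaller value in (2). Proposition 1(v) therefore bounds $\|x^k-x^*\|$ by a constant times a positive power of
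$$\|t^k-t^*\|+|f(x^k)-f(x^*)|.$$
Since $|f(x^k)-f(x^*)|\le|J_0(x^k)-J^*|+C\|t^k-t^*\|^p$, the second rate follows.

**(ii)** We first show that (S) holds for any balanced vanishing sequence such that
$$\Delta_k\le Ce_k\qquad\text{for infinitely many }k. \tag{18}$$
For a large such $k$, put $\sigma=e_k^{1/2}$. Then $Q(s^k)\le C\sigma^2$ by (15). Balancedness gives
$$w_i^k\le\lambda_i(\epsilon_i^k)^{p-1}\le C\sigma^{2-2/p}.$$

Fix a cluster point $x^*$ and a ball $B$ around it on which $c_i(x_i)\ge t_i^*/2$ for $i\in N$. The convex functions $c_i$ are Lipschitz on $B$. For $x\in X\cap B$,
$$D_i(c_i(x_i),s_i^k)\le C|c_i(x_i)-s_i^k|^2\le C(\|x-x^*\|^2+\sigma^2)\qquad(i\in N),$$
$$D_i(c_i(x_i),s_i^k)\le C\sigma^2+C\sigma^{2-2/p}c_i(x_i)-r_i(c_i(x_i))\qquad(i\in A).$$
The constants do not depend on $k$ or $x$. Substituting in (14) and using $\tau_{k+1}\ge0$ gives (W). Regularity then gives (S).

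It remains to verify (18). Choose $\beta<\beta'<\limsup_ke_k^{1/k}$. The sequence $e_k/(\beta')^k$ is unbounded, so it exceeds all its earlier terms at infinitely many indices. At these indices,
$$E_k\le e_k\sum_{j\le k}(\beta/\beta')^{k-j}\le Ce_k.$$
Now (17) gives (18).

**(iii)** Since $\Delta_k\to0$, rule (4) halves $\epsilon^k$ infinitely often. The sequence is thus balanced, vanishes, and satisfies (18). This proves (S).

Put $\Pi_k=\tau_k+e_k$. In both branches of (4),
$$\Pi_k-\Pi_{k+1}\ge\Delta_k+e_k-e_{k+1}\ge(1-2^{-p})(\Delta_k+e_k).$$
By (16), $\Pi_{k+1}\le(C_1+1)(\Delta_k+e_k)$ for large $k$. Hence $\Pi_{k+1}\le C(\Pi_k-\Pi_{k+1})$. So $\Pi_k$ tends to zero geometrically, and therefore so do $e_k$ and $E_k$. ∎

**Remark 1.** Part (ii) covers $\epsilon^k=(k+1)^{-a}\epsilon^0$ for every $a>0$. It also covers $\epsilon^k=\theta^k\epsilon^0$ for $\beta^{1/p}<\theta<1$. Rule (4) requires no knowledge of $\beta$.

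## 5 Counterexamples

In both examples $n=m=3$, $f=0$ and $c_i=|x_i|$. The relaxation is $\epsilon^k=(\varepsilon_k,\varepsilon_k,\varepsilon_k)$. Since $X\subset\mathbb R^3_+$, each subproblem minimizes $\langle w^k,x\rangle$ over $X$. Each example contradicts [23, Theorem 4].

### 5.1 Rational exponents

Let $p\in(0,1)$ be rational and
$$X=\{x\in\mathbb R^3_+:x_3\ge1-(x_1+x_2)^p\}.$$
This set is closed, convex and semialgebraic, and it has nonempty interior. Put
$$a=(p\lambda_3/\lambda_1)^{1/(1-p)},\qquad b=(p\lambda_3/\lambda_2)^{1/(1-p)}.$$

**Proposition 4.** Let $\lambda$ belong to the nonempty open set where $2/3<a<3/4$ and $1<b<2$. Start from $x^0=(h_0,0,1-h_0^p)$, with $0<h_0^p\le1/10$ and $\varepsilon_0\le h_0/5$. For every positive nonincreasing sequence $\varepsilon_k\to0$, the iterates converge to $x^*=(0,0,1)$, and $0\notin\partial_FJ_0(x^*)$.

*Proof.* We show by induction that $x^k=(h_k,0,1-h_k^p)$ with $2\varepsilon_k\le h_k\le h_0$.

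Under this hypothesis, $(h_k+\varepsilon_k)/\varepsilon_k\ge3>b/a$, so $w_1^k<w_2^k$. Thus $x_2^{k+1}=0$. Minimizing $w_1^kh+w_3^k(1-h^p)$ over $h\ge0$ gives
$$h_{k+1}=a\,\frac{h_k+\varepsilon_k}{1-h_k^p+\varepsilon_k}.$$
The denominator lies in $[9/10,1]$. Therefore
$$2\varepsilon_{k+1}\le\tfrac23(h_k+\varepsilon_k)\le h_{k+1}\le\tfrac56(h_k+\varepsilon_k)\le h_0.$$
In particular, the constraint $x_3\ge0$ is inactive. This completes the induction and shows that $h_k\to0$.

The feasible points $x(y)=(0,y^{1/p},1-y)$ satisfy $\|x(y)-x^*\|\sim y$ as $y\downarrow0$, and
$$J_0(x(y))-J_0(x^*)=(\lambda_2/p-\lambda_3)\,y+O(y^2).$$
The coefficient of $y$ is negative because $b>1$. ∎

Proposition 4 applies in particular to rule (4). So every rational number in $(0,1)$ is an exception in case (A) for some problem. Combining it with case (B) gives an exact characterization.

**Corollary 1.** For $p\in(0,1)$, the following are equivalent.

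(i) $p$ is irrational.

(ii) For all data satisfying Assumption 1 and almost every $\lambda$, all cluster points of all runs of AIR with rule (4) are Fréchet stationary.

For irrational $p$, the computation in Proposition 4 is still valid, but $X$ is no longer subanalytic. Thus Assumption 1(iv) cannot be dropped in case (B).

### 5.2 Rapidly vanishing relaxation

**Proposition 5.** For every $p\in(0,1)$ there is a compact convex semialgebraic set $X$ with the following property. For every $\lambda$, some run of AIR with $\varepsilon_k\to0$ converges to a point that is not Fréchet stationary.

*Proof.* Choose rationals $1<a<1/p<b$. Let $X$ be the convex hull of the two arcs
$$(y^a,0,1-y)\quad\text{and}\quad(0,y^b,1-y),\qquad0\le y\le1/2.$$
Suppose that $x^k=(y_k^a,0,1-y_k)$ with $0<y_k\le y_0$, and that $\varepsilon_k\le y_k^a$. The function $w_1^ky^a-w_3^ky$ is minimized over $y\ge0$ at
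$$y_{k+1}=\Big(\frac{w_3^k}{aw_1^k}\Big)^{1/(a-1)}\le Cy_k^{a(1-p)/(a-1)}.$$
The last exponent exceeds $1$. So $0<y_{k+1}\le y_k/2$ if $y_0$ is small enough.

Let $\varepsilon_k\downarrow0$ with $x^k$ fixed. The minimum of $w_1^ky^a-w_3^ky$ tends to a negative number. The minimum of $w_2^ky^b-w_3^ky$ tends to zero, because $w_2^k\to\infty$. Choosing each $\varepsilon_k$ sufficiently small therefore keeps the unique subproblem solution on the first arc. Hence $x^k\to x^*=(0,0,1)$.

Along the second arc, $J_0=J_0(x^*)-\lambda_3y+o(y)$, because $bp>1$. So $x^*$ is not Fréchet stationary. ∎

Thus the condition on the decay of $e_k$ in Theorem 2(ii) cannot be omitted, even for regular parameters.

## 6 Conclusions

Driving the relaxation to zero does not by itself make the cluster points of AIR stationary over a general convex set. Outside the exceptional parameters described in Theorem 2, rule (4) gives proximal stationarity and linear convergence with no constraint qualification. The counterexamples show that both the exceptional parameters and some restriction on the relaxation are unavoidable.

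Two questions remain open.

- The proofs do not compute the finite exceptional set in case (A), or the constant $\beta$. Explicit descriptions for second-order cone and semidefinite constraints would show when the common choice $p=1/2$ is covered.
- We assumed that the convex subproblems are solved exactly. It would be useful to determine the accuracy needed to preserve stationarity.
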